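# How Small a Penalty Can the Median Model Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *message* algorithm of Wang, Peng and Dunson fits the Lasso on disjoint subsets of the data and keeps the features chosen by a majority. Its theory asks most subsets to find the whole model, although the vote is taken one feature at a time. We determine how much this difference is worth for fixed, well-conditioned designs with $p$ features, $s$ of them relevant. With Gaussian errors, $p$ drops out. The critical penalty is $\sqrt{\log s}/\eta$, with sharp constant, where $\eta$ is the irrepresentable margin, and the median model can be right when every subset is wrong. With errors that have only $q$ moments, voting gains much less. If the Gram matrix is within $\delta$ of the identity, the worst-case threshold is $p^{1/q}\exp\{-\Theta(\sqrt{\log(1/\delta)\log p})\}$. The proofs use a reflection inequality, a locality property of the Lasso, and a nearly orthogonal design that routes outliers from many observations to one false feature.

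## 1 Introduction

When a regression data set is spread over many machines, voting is a cheap way to select features. In the *message* algorithm [1], and in the related procedure of Chen and Xie [2], each machine reports the support of a penalized fit. The analysis in [1] first makes each report exactly right with probability above one half, using the union bound of Zhao and Yu [3]. With unit-length columns, that route requires a penalty of order $\sqrt{\log p}$ for Gaussian errors [4], and of order $p^{1/q}$ for errors with $q$ moments. The signal on every machine must exceed the penalty, which limits the number of machines. Yet a false feature does no harm unless half of the machines agree on it. Must the penalty pay for all $p$ features?

The answer depends on the selection probability of an individual feature when many others are wrongly selected. Stability selection bounds this probability through exchangeability [5], and recent work on bagging takes it as an input [6]. Breheny [7] computes it for orthonormal designs and, with $p$ fixed, for asymptotically uncorrelated noise features. Other results below the usual penalty concern estimation error [8] or the overall proportion of false selections [9]. They do not prevent one false feature from being chosen repeatedly. Voting is known to succeed where single machines fail if the votes are based on debiased statistics [10, 11, 12]. Liu et al. [13] vote on Lasso signs for light-tailed random designs, under a dominance condition on the precision matrix and a signal condition that includes the largest local penalty. Fan et al. [14] show that a single Lasso needs large signals under heavy tails. We know of no earlier sharp threshold for the median of Lasso supports on correlated fixed designs.

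We give two. For Gaussian errors, the union bound over $p$ features can be replaced by one over about $\sqrt s$ features, and no fewer. For heavy-tailed errors and a fixed small correlation bound, it can only be replaced by one over $p\,e^{-\Theta(\sqrt{\log p})}$ features. Thus the polynomial dependence on $p$ in [1], which is absent for orthogonal designs, is unavoidable for designs that tend slowly to orthogonality.

Section 2 fixes the setting, and Section 3 states the results. Section 4 describes the designs that defeat the vote, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Parallelized framework

There are $m$ subsets of $n_0=n/m$ observations. As in the theorems of [1], their designs are treated as fixed and their errors are independent. We write the model on one subset as
$$y=X\theta+\varepsilon,\qquad G=X^TX,$$
where the columns $x_j$ have unit length. Thus $\theta=\sqrt{n_0}\,\beta$ if $\beta$ is the coefficient vector for standardized features. The design may vary between subsets. Let $S$ be the support of $\theta$, let $s=|S|\ge1$, and let $N=S^c$.

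**Algorithm 1** (*message* [1]).

1. On each subset, minimize $\frac12\|y-Xb\|^2+\lambda\|b\|_1$.
2. Let $\hat S$ contain the features selected on a majority of subsets, with ties broken arbitrarily.
3. Average the subset least squares estimates on $\hat S$.

When $\hat S=S$, step 3 returns the oracle averaged estimator, so we study selection only. If $m$ independent events each have probability at most $\pi\le1/2$, the Chernoff bound gives
$$P(\text{at least half occur})\le\{4\pi(1-\pi)\}^{m/2}.\tag{1}$$
Hence $P(\hat S\ne S)\le p\,2^{-m/2}$ if every single vote is wrong with probability at most $1/8$. Conversely, $P(\hat S=S)\le(3/4)^{m/2}$ if the votes on some feature are wrong with probability at least $3/4$.

## 3 Theory

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\bar\Phi$ for the standard normal upper tail. Define
$$\zeta=G_{\cdot S}G_{SS}^{-1}\operatorname{sign}(\theta_S),\qquad b^0_S=\theta_S-\lambda G_{SS}^{-1}\zeta_S,\qquad b^0_N=0 .$$
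We use the following conditions.

- **A.1 Spectrum.** For some $\rho>0$, $\kappa\geq1$ and $1\le k\le p$, we have $\|G\|\le\kappa\rho$, and $\lambda_{\min}(G_{AA})\ge\rho$ whenever $A\supseteq S$ and $|A\setminus S|\le2k$.
- **A.2 Strong irrepresentable condition.** For some $\eta>0$, $|\zeta_j|\le1-\eta$ for all $j\in N$.
- **A.3 Margin.** For some $t>0$, $\eta\lambda\ge t$ and $\sqrt\rho\,\zeta_jb^0_j\ge t$ for all $j\in S$.
- **A.4 Near orthogonality.** $\|G-I\|\le\delta<1$. In this case we take $k=p$ and $\rho=1-\delta$ in A.1.

Under A.1–A.3, $b^0$ is the noiseless Lasso solution. Condition A.3 holds with $\lambda=t/\eta$ as soon as
$$\theta_{\min}:=\min_{j\in S}|\theta_j|\ge t\big(\|G_{SS}^{-1}\zeta_S\|_\infty/\eta+\rho^{-1/2}\big).$$
So $t$ measures both the penalty and the required local signal.

**Theorem 1 (Gaussian errors).** *Let $\varepsilon\sim N(0,I)$, and suppose A.1–A.3 hold on every subset with*
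$$t\ge2+\sqrt{2\log p_*},\qquad p_*=16p/k+24\kappa^{5/2}\lambda\sqrt s .$$
*Then a subset selects any given $j\in N$ with probability at most $2\bar\Phi(t-2)$, and*
$$P(\hat S\neq S)\le p\,\big\{8(p/k)e^{-(t-2)^2/2}\big\}^{m/2}\le p\,2^{-m/2}.$$

If $s$, $\kappa$, $p/k$ and $1/\eta$ are bounded, a constant penalty suffices. With $m\asymp\log p$ machines, *message* then recovers coefficients of the full-data order $\sqrt{\log p/n}$. An analysis through exact recovery on subsets needs $\log p/\sqrt n$.

In this regime the subsets themselves fail. Suppose $G\succeq\rho I$, and let $P_S$ project onto the span of $X_S$. Given $P_S\varepsilon$, the correlations of $X_N$ with the residual of the Lasso restricted to $S$ are Gaussian with covariance at least $\rho I$. A subset therefore selects exactly $S$ with probability at most $\{1-2\bar\Phi(\lambda/\sqrt\rho)\}^{p-s}$.

Theorem 1 also allows $p>n_0$. A typical normalized Gaussian matrix has $k\asymp n_0/\log(ep/n_0)$ and $\kappa=O(p/n_0)$, provided $s\le k$. The dimension then enters the penalty only through $\log(p/n_0)$.

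The dependence on $s$ is exact.

**Theorem 2 (Sharp Gaussian threshold).** *Fix $\eta,\alpha\in(0,1)$ and $0<\delta\le\alpha/2$. Let $s$ be sufficiently large, $n_0\ge p\ge2s$ and $\varepsilon\sim N(0,I)$. Consider designs satisfying A.2, A.4 and $G_{SS}=I$.*

*(i) If $\theta_{\min}\ge(1+\alpha)(1+1/\eta)\sqrt{\log s}$, then $\lambda=(1+\alpha/3)\sqrt{\log s}/\eta$ gives $P(\hat S\ne S)\le p\,2^{-m/2}$.*

*(ii) There are such a design and a vector $\theta$ with $\theta_{\min}=(1-\alpha)(1+1/\eta)\sqrt{\log s}$ for which $P(\hat S=S)\le(3/4)^{m/2}$ for every $\lambda>0$.*

We now turn to the moment assumption of [1]. Put
$$\Gamma=\sqrt{\log(1/\delta)\,\log p}.$$

**Theorem 3 (Heavy tails, sufficiency).** *Let $q\ge2$, and let the errors be independent with mean zero and $E|\varepsilon_i|^q\le1$. Suppose A.2–A.4 hold on every subset with $1/p\le\delta\le1/5$ and*
$$t\ge C_q\,p^{1/q}e^{-\Gamma/(3q)},$$
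*where $C_q$ depends only on $q$. Then $P(\hat S\ne S)\le p\,2^{-m/2}$.*

*If A.4 is replaced by A.1 with $k=p$, the same holds for $t\ge Cp^{1/q}e^{-c\sqrt{\log p}}$, where $c,C>0$ depend only on $q$ and $\kappa$.*

**Theorem 4 (Heavy tails, necessity).** *There are absolute constants $c,C>0$ with the following property. Let $q\ge2$, $n_0\ge p$ and $p^{-c}\le\delta\le1/5$. There are a design satisfying A.4, with one relevant feature orthogonal to all others, and a symmetric law for i.i.d. errors with $E|\varepsilon_i|^q=1$, such that*
$$\theta_{\min}\le p^{1/q}e^{-C\Gamma}\quad\Longrightarrow\quad P(\hat S=S)\le(3/4)^{m/2}\ \text{ for every }\lambda>0 .$$

For bounded $s$ and $1/\eta$, the worst-case signal threshold is therefore $p^{1/q}e^{-\Theta(\Gamma)}$. For an orthogonal design it is a constant, by Chebyshev's inequality. For $\delta=p^{-o(1)}$ it is already $p^{1/q-o(1)}$.

The range $p\le n_0$ is the relevant one for a polynomial lower bound. Indeed, symmetrization gives $E\|X^T\varepsilon\|_\infty\le2n_0^{1/q}\sqrt{2\log2p}$, which grows only logarithmically in $p$.

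The error law in Theorem 4 depends on $p$. The same penalty scale arises for a fixed law of the kind used in the simulations of [1].

**Theorem 5 (Student errors).** *Fix $\nu>2$ and $0<\delta\le1/5$, and let the errors be i.i.d. Student with $\nu$ degrees of freedom. Theorem 3 holds with $q=\nu$. Conversely, there is $C=C(\nu,\delta)$ such that, whenever*
$$C\le\lambda\le p^{1/\nu}e^{-C\sqrt{\log p}}$$
*and $n_0$ is large enough, some design satisfying A.4 with $s=\eta=1$ has $P(\hat S=S)\le(3/4)^{m/2}$, however strong the signal.*

## 4 Examples

Both lower bounds use a *hub*, a false feature that collects the effects of other features' mistakes. Those mistakes change from one subset to the next, but the hub does not. Every subset receives the same design.

### 4.1 Decoys

Let $a=1-\eta$, $\gamma=\delta/2$, $\ell=\lceil4/\delta^2\rceil$, $w=\sqrt{1-a^2/\ell}$ and $J=\lfloor(s-1)/(\ell+2)\rfloor$. Take orthonormal vectors $e_1,\dots,e_s,f_1,\dots,f_J,g_1,g_2$. The relevant features are the $e_j$.

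Choose disjoint subsets of $S$: groups $I_1,\dots,I_J$ of size $\ell$, sets $S_+$ and $S_-$ of size $J$, and a singleton $\{j_0\}$. Add $J$ decoys and two hubs,
$$d_i=\frac a\ell\sum_{j\in I_i}e_j+wf_i,\qquad x'=\frac{\gamma}{\sqrt J}\sum_{i}f_i+\sqrt{1-\gamma^2}\,g_1,$$
$$x''=\frac{\gamma}{\sqrt{2J}}\Big(\sum_{j\in S_+}e_j-\sum_{j\in S_-}e_j\Big)+\sqrt{1-\gamma^2}\,g_2 .$$
Complete the design with further orthonormal columns. Then $\zeta$ equals $a$ on the decoys and $0$ on the other false features. Also $\|G-I\|\le\ell^{-1/2}+\gamma\le\delta$.

Shrinkage makes a decoy more likely to enter with a positive sign. The first hub multiplies this small asymmetry by about $\sqrt s$. The second hub does the same for weak relevant features that are occasionally dropped.

### 4.2 The funnel

Let $\gamma=\delta/3$, and let $R\ge9/\gamma^2$ be a power of $3$. Build a rooted tree of depth $L\geq1$. Every node $v$ has its own observation, with coordinate vector $e_v$.

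A node $v$ at depth $\ell-1<L$ also owns a block of $K^2$ observations, where $K=R^\ell$. Identify this block with a vector space over $\mathbb F_3$, and let $o_v$ be the vector equal to $1/K$ on it. The node has one child $v'$ for each of the $(K^2-1)/2$ hyperplanes through the origin. Let $f_{v'}$ equal $\sqrt2/K$ on that hyperplane and $-1/(\sqrt2K)$ on the rest of the block.

A hyperplane contains one third of the block, and two hyperplanes share one ninth. Hence all the vectors $o_v$ and $f_{v'}$ are orthonormal. On the block of $v$,
$$\operatorname{sign}(f_{v'})=\tfrac K3\big(2\sqrt2\,f_{v'}-o_v\big).\tag{2}$$

The features are the indicators of the individual block observations, together with one column for each node,
$$x_v=c_ve_v-\gamma(o_v+f_v).$$
Here $o_v=0$ at leaves, $f_v=0$ at the root, and $c_v>0$ gives unit length. The node columns are orthonormal, so $\|G-I\|\le\sqrt2\gamma$.

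Let $D_\ell$ be the number of nodes at depth $\ell$. The funnel has equally many features and observations, say $p_0$, and
$$R^\ell\le D_\ell/D_{\ell-1}\le R^{2\ell},\qquad R^{L^2/2}\le D_L\le p_0\le8D_L.\tag{3}$$

Penalized indicators clip the residuals, as in the familiar link with Huber regression [15]. By (2), clipping a large multiple of $f_{v'}$ creates a component along $o_v$, whichever child $v'$ is responsible. An outlier at any leaf thus climbs to the root, losing a factor of about $R$ per level. A total loss of $R^L$ buys at least $R^{L^2/2}$ leaves. This is the source of $\sqrt{\log p}$ in the exponent.

## 5 Discussion and conclusion

Voting feature by feature removes the dimension from the penalty under Gaussian errors. Under moment assumptions alone, its worst-case gain is subpolynomial.

The lower bounds concern the unsigned vote of [1], a common deterministic penalty, and worst-case fixed designs. The funnel relies on observations of high leverage. Its hub enters with a symmetric sign, so it does not defeat signed voting.

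We have not matched the constants multiplying $\Gamma$ in Theorems 3 and 4. We also leave open the version of *message* based on an information criterion, whose fit is discontinuous in the data.

## Appendix A: Proof of Theorem 1 and Theorem 3

We use two standard facts.

- The Lasso residual is the projection of $y$ onto $\{r:\|X^Tr\|_\infty\le\lambda\}$. Both the residual and the fit are therefore 1-Lipschitz in $y$ [16].
- If a set has standard Gaussian measure at least $\Phi(a)$, the points at distance at least $x>0$ from it have measure at most $\bar\Phi(a+x)$ [17].

These facts were combined to study prediction error in [18].

For a Lasso solution $b$, put
$$z=X^T(y-Xb)/\lambda\in\partial\|b\|_1,\qquad h=b-b^0,\qquad u=\lambda(z-\zeta)=X^T\varepsilon-Gh .$$
Define $V=(u_S,h_N)$ and $W=(h_S,u_N)$. Call $j\in N$ *bad* if $|z_j|=1$, and call $j\in S$ *bad* if $\zeta_jb_j\le0$. Only a bad feature can receive a wrong vote. The theorems rest on three lemmas.

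**Lemma 1 (Pivoting).** *Assume A.1–A.3. If $j$ is not bad, then $V_j=0$. If $j$ is bad, then $V_jW_j\ge0$ and $|W_j|\ge t$, with $|W_j|\ge t/\sqrt\rho$ when $j\in S$. Moreover,*
$$W=\xi+QV,$$
*where each $\xi_j$ is a linear form in $\varepsilon$ of norm at most $\rho^{-1/2}$, and $Q$ is deterministic with $\|Q\|\le2\kappa$. If $k=p$, then $x^TQx\le-\|x\|^2/\kappa$ for all $x$. Under A.4, $\|I+Q\|\le2\delta/(1-\delta)$.*

Let $\mathcal G$ be the open set of error vectors for which at most $k$ features of $N$ are bad. By A.1, the solution is unique on $\mathcal G$, and $\sqrt\rho\,b$ is 1-Lipschitz there.

**Lemma 2 (Reflection).** *Assume A.1–A.3 and $\pm\varepsilon\in\mathcal G$. Let $A$ be the set of features that are bad at $\varepsilon$ or at $-\varepsilon$. Then, for every $j$,*
$$|W_j(\varepsilon)+W_j(-\varepsilon)|\le(6\lambda/\rho)\,\|Q_{jA}\|\,\|\zeta_A\| .$$

**Lemma 3 (Locality).** *Let $M$ be a $p\times p$ matrix with $\|M\|\le\omega<1$, and let $T\ge1$. For each $j$ there is a set $U$, depending only on $M,\omega,T,j$, with*
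$$|U|\le\exp\{4\log^2T/\log(1/\omega)\}$$
*and the following property. Suppose $v,x\in\mathbb R^p$ satisfy*
$$|v_i|\le(|x_i+(Mv)_i|-1)_+\ \text{ for all }i,\qquad \|(|x|-\tfrac12)_+\|\le(1-\omega)T/4,\qquad \|x_U\|_\infty\le\tfrac12 .$$
*Then $|x_j+(Mv)_j|<1$.*

### Proof of Lemma 1

If $j$ is not bad, the optimality conditions give $b_j=0$ for $j\in N$ and $z_j=\zeta_j$ for $j\in S$. For bad $j\in N$, we have $z_ju_j\ge\eta\lambda\ge t$ and $z_jh_j\ge0$. For bad $j\in S$, we have $\zeta_jh_j\le-t/\sqrt\rho\le-t$ and $\zeta_ju_j\le0$.

Let $H=G_{NS}G_{SS}^{-1}$ and $\tilde G=G_{NN}-HG_{SN}$. Solving the $S$-block of $u=X^T\varepsilon-Gh$ for $h_S$ gives $W=\xi+QV$ with
$$\xi=\begin{pmatrix}G_{SS}^{-1}X_S^T\varepsilon\\X_N^T(I-P_S)\varepsilon\end{pmatrix},\qquad Q=\begin{pmatrix}-G_{SS}^{-1}&-H^T\\H&-\tilde G\end{pmatrix}.$$

Since $\rho\le1\le\|G\|$, both diagonal blocks have norm at most $\kappa$. Also $\|H\|\le\|X\|\,\|X_SG_{SS}^{-1}\|\le\sqrt\kappa$. This gives $\|Q\|\le2\kappa$.

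If $k=p$, the spectra of $G_{SS}$ and $\tilde G$ lie in $[\rho,\|G\|]$, which gives the bound on $x^TQx$. Under A.4, each of $\|I-G_{SS}^{-1}\|$, $\|I-\tilde G\|$ and $\|H\|$ is at most $\delta/(1-\delta)$. ∎

### Proof of Lemma 2

Let a bar denote the sum of the values at $\varepsilon$ and $-\varepsilon$. The noise cancels, so $\bar u=-G\bar h$ and $\bar W=Q\bar V$. The vector $\bar V$ is supported on $A$, and $\bar h$ on $S\cup A$. By A.1,
$$\rho\|\bar h\|^2\le\bar h^TG\bar h=-\sum_{i\in A}\bar u_i\bar h_i .$$

For $i\in S$ we have $|\bar u_i|\le4\lambda=4\lambda|\zeta_i|$. For $i\in N$ we have $\bar h_i=\bar b_i$. Moreover $\bar z_i\bar b_i\ge0$, because $z_ib_i=|b_i|$ and $|z_i|\le1$ at both points. Hence $-\bar u_i\bar h_i\le2\lambda|\zeta_i||\bar h_i|$.

Cauchy–Schwarz now gives $\|\bar h\|\le4\lambda\|\zeta_A\|/\rho$. Together with $\|\bar u_S\|\le4\lambda\|\zeta_A\|$, this yields $\|\bar V\|\le6\lambda\|\zeta_A\|/\rho$. Finally, $\bar W_j=Q_{jA}\bar V_A$. ∎

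### Proof of Lemma 3

Put $w=(|x|-\frac12)_++|Mv|$, so that $|v_i|\le(w_i-\frac12)_+$. Then $\|w\|\le(1-\omega)T/4+\omega\|w\|$, and so $\|v\|\le\|w\|\le T/4$. Since $(a-\frac12)_+\le a^2/2$, we also have $\|v\|_1\le T^2/32$.

Draw an arrow from $i$ to $l$ if $|M_{il}|>8/T^2$. At most $\lfloor T^4/64\rfloor$ arrows leave any index. Let $U_\ell$ be the set reachable from $j$ in at most $\ell$ steps, so that $|U_\ell|\le T^{4\ell}$. Take $U=U_d$ with $d=\lfloor\log T/\log(1/\omega)\rfloor$.

Let $\ell\le d$ and $i\in U_\ell$. Indices outside $U_{\ell+1}$ contribute at most $8\|v\|_1/T^2\le1/4$ to $|(Mv)_i|$. Thus
$$|x_i+(Mv)_i|\le\tfrac34+|(Mv_{U_{\ell+1}})_i|,$$
where $v_{U_{\ell+1}}$ is padded with zeros. It follows that $\|v_{U_\ell}\|\le\omega\|v_{U_{\ell+1}}\|$. Iterating,
$$|x_j+(Mv)_j|\le\tfrac34+\omega^{d+1}T/4<1 .\qquad∎$$

### Proof of Theorem 1

We raise the noise level continuously. Let $\varepsilon\sim N(0,\sigma^2I)$ with $0<\sigma\le1$, and make the following definitions.

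- For $j\in N$, let $F_j=\{j\text{ is bad}\}$ and $\phi_j=W_j$.
- For $j\in S$, let $F_j=\mathcal G\cap\{j\text{ is bad}\}$ and $\phi_j=\sqrt\rho\,W_j$, defined on $\mathcal G$.

Each $\phi_j$ is 1-Lipschitz on its domain, and $|\phi_j|\ge t$ on $F_j$.

Put $\pi(\sigma)=\max_jP(F_j)$. The sets $F_j$ do not depend on $\sigma$, so $\pi$ is continuous. They avoid a neighborhood of the origin because $\phi_j(0)=0$. Hence $\pi(\sigma)\to0$ as $\sigma\to0$. We claim that
$$\pi(\sigma)\le1/p_*\quad\Longrightarrow\quad\pi(\sigma)\le2\bar\Phi(t-2).\tag{4}$$

Markov's inequality gives $P(\mathcal G^c)\le p\pi/k$. For each $i$, the event $\{\pm\varepsilon\in\mathcal G,\ i\in A\}$ has probability at most $2\pi$. Also $\|\zeta\|\le\|X\|\,\|X_SG_{SS}^{-1}\|\sqrt s\le\sqrt{\kappa s}$. By Lemma 2 and Cauchy–Schwarz,
$$E\big[|W_j(\varepsilon)+W_j(-\varepsilon)|;\ \pm\varepsilon\in\mathcal G\big]\le\frac{6\lambda}{\rho}\,2\pi\,\|Q\|\,\|\zeta\|\le24\kappa^{5/2}\lambda\sqrt s\,\pi .$$

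Consider the symmetric set
$$\mathcal B_j=\{\varepsilon:\ \pm\varepsilon\in\mathcal G,\ |\phi_j(\varepsilon)+\phi_j(-\varepsilon)|\le2\}.$$
If $\pi\le1/p_*$, its complement has probability at most $(2p/k+12\kappa^{5/2}\lambda\sqrt s)\pi\le1/2$. On $\mathcal B_j$, at least one of $\phi_j(\varepsilon)$ and $\phi_j(-\varepsilon)$ is at most $1$. Therefore $\mathcal B_j\cap\{\phi_j\le1\}$ has probability at least $1/4>\Phi(-1)$.

This set lies at distance at least $t-1$ from $F_j\cap\{\phi_j\ge t\}$. By isoperimetry, the latter has probability at most $\bar\Phi((t-1)/\sigma-1)\le\bar\Phi(t-2)$. The same argument applies to $-\phi_j$, which proves (4).

Now $2\bar\Phi(t-2)<e^{-(t-2)^2/2}\le1/p_*$. By (4), the continuous function $\pi$ omits the nonempty interval $(2\bar\Phi(t-2),1/p_*]$. It starts below this interval, so $\pi(1)\le2\bar\Phi(t-2)$.

A vote on $j\in N$ is wrong with probability at most $\pi(1)$. A vote on $j\in S$ is wrong with probability at most $\pi(1)+P(\mathcal G^c)$. Both are at most $2(p/k)e^{-(t-2)^2/2}\le1/8$. Apply (1) and sum over the features. ∎

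### Proof of Theorem 3

By Lemma 1, $M=I+Q$ has norm at most $5\delta/2\le\omega:=\min(1/2,\delta^{2/5})$. Put $v=V/t$ and $x=\xi/t$, so that $x+Mv=(V+W)/t$. If $i$ is not bad, then $v_i=0$. If $i$ is bad, then $|x_i+(Mv)_i|\ge|v_i|+1$. So the first hypothesis of Lemma 3 always holds, and its conclusion implies that $j$ is not bad.

The Marcinkiewicz–Zygmund inequality bounds $E|\xi_i|^q$ by a constant depending on $q$. Hence
$$P(|x_i|>\tfrac12)\le C't^{-q},\qquad E(|x_i|-\tfrac12)_+^2\le C't^{-q}.\tag{5}$$

Take $T=e^{\Gamma/6}$. Then $|U|\le p^{5/18}$, and $T^2\le p^{1/3}$ because $\Gamma\le\log p$. By Markov's inequality and a union bound over $U$,
$$P(j\text{ is bad})\le(64p/T^2+|U|)\,C't^{-q}\le65\,C'p\,e^{-\Gamma/3}t^{-q}.$$
This is at most $1/8$ for a suitable $C_q$. Apply (1).

For the last statement, let $a=1/(4\kappa^3)$, $M=I+aQ$ and $v=V/(at)$. Then $x+Mv=(V+aW)/(at)$, and
$$\|M\|^2\le1-2a/\kappa+4a^2\kappa^2=1-1/(4\kappa^4).$$
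Repeat the argument with $T=e^{c'\sqrt{\log p}}$, choosing $c'=c'(\kappa)$ so that $|U|$ and $T^2$ are at most $p^{1/3}$. ∎

## Appendix B: Proof of Theorem 2, Theorem 4 and Theorem 5

All designs below have invertible $G$. A feature $x$ is then selected exactly when $|x^Tr|>\lambda$, where $r$ is the residual of the Lasso fitted without $x$. We call $x^Tr$ its *score*. The Lasso separates over mutually orthogonal groups of columns.

### Proof of Theorem 2

For (i), take $t=\eta\lambda$. Since $(1-\delta)^{-1/2}\le1+\alpha/2$ and $(1+\alpha/3)(1+\alpha/2)\le1+\alpha$, condition A.3 holds. Also $2+\sqrt{2\log p_*}=(1+o(1))\sqrt{\log s}$. Theorem 1 applies.

For (ii), use the design of Section 4.1. Put $\tau=(1-\alpha)\sqrt{\log s}$ and $\mu=(1+1/\eta)\tau$. Let $\theta_j=\mu$ on $S_+\cup\{j_0\}$, and $\theta_j=s$ on the rest of $S$. Let $\Omega$ be the event that the errors along all the $e_j$ and $f_i$ are at most $\sqrt s$ in modulus. Then $P(\Omega)\to1$. There are three ranges of $\lambda$, and the bounds are uniform in each.

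*Case 1: $\lambda\le\tau/\eta$.* Remove $x'$. Let $r_i$ be $f_i^T\varepsilon$ clipped to $[-(2-\eta)\lambda/w,\ \eta\lambda/w]$. Give $d_i$ the coefficient $(f_i^T\varepsilon-r_i)/w$, and choose the coefficient of each $e_j$, $j\in I_i$, to leave residual $\lambda$ along $e_j$.

On $\Omega$ the latter coefficients are $s-O(\sqrt s)>0$. The residual correlation of $d_i$ is $a\lambda+wr_i$. It lies in $[-\lambda,\lambda]$, at the correct endpoint when the coefficient is nonzero. So the optimality conditions hold, and on $\Omega$ the score of $x'$ equals
$$Z'=\gamma J^{-1/2}\sum_ir_i+\sqrt{1-\gamma^2}\,g_1^T\varepsilon .$$

This variable has variance at most $1$ and density at most $1$. If $\lambda\le1/10$, then $P(|Z'|\le\lambda)\le1/5$. Otherwise,
$$|EZ'|=\gamma\sqrt J\int_{\eta\lambda/w}^{(2-\eta)\lambda/w}\bar\Phi(x)\,dx\ge\frac{a\gamma}{5}\sqrt J\,\bar\Phi(\tau/w+1).$$
Since $J\asymp s$ and $\tau/w\le(1-\alpha/2)\sqrt{\log s}$, this grows as a positive power of $s$. Chebyshev's inequality gives $P(|Z'|\le\lambda)\to0$.

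*Case 2: $\tau/\eta<\lambda\le\mu+2$.* Remove $x''$. For $j\in S_+\cup S_-$, the residual $r_j$ along $e_j$ is $\theta_j+e_j^T\varepsilon$ clipped to $[-\lambda,\lambda]$. On $\Omega$ it equals $\lambda$ throughout $S_-$, so the score equals
$$Z''=\gamma(2J)^{-1/2}\sum_{j\in S_+}(r_j-\lambda)+\sqrt{1-\gamma^2}\,g_2^T\varepsilon .$$

Each summand is nonpositive. Since $\mu-\lambda<\tau$, it is at most $-1$ when $e_j^T\varepsilon\le-\tau-1$. Thus $|EZ''|\ge\gamma\sqrt{J/2}\,\bar\Phi(\tau+1)$, again a positive power of $s$. The variance is at most $1$, so $P(|Z''|\le\lambda)\to0$.

*Case 3: $\lambda>\mu+2$.* The feature $j_0$ is orthogonal to all others. It is dropped whenever $|e_{j_0}^T\varepsilon|\le2$.

In each case the vote on one fixed feature is wrong with probability at least $3/4$. Apply (1). ∎

### The path through the funnel

**Lemma 4.** *Fit the Lasso on the funnel to a response $\varepsilon$ supported on the leaf observations. Suppose that:*

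- *one leaf has $|\varepsilon_v|\ge4\lambda R^L/\gamma$;*
- *every other leaf has $|\varepsilon_v|\le\lambda R^L/(2\gamma)$;*
- *no two sibling leaves both have $|\varepsilon_v|>\lambda$.*

*Then the residual at the root observation has modulus at least $\lambda(\gamma R/3-1)$.*

*Proof.* By symmetry, assume the large error is positive. Let $v_0,\dots,v_L$ be the path from the root to its leaf, and write $c_\ell=c_{v_\ell}$. Give $v_\ell$ the coefficient $b_\ell$ defined by
$$c_0^2b_0=\lambda(\gamma R/3-1),$$
$$c_\ell^2b_\ell=\lambda\big(\gamma R^{\ell+1}/3-2\sqrt2\gamma R^\ell/3-1\big)\qquad(0<\ell<L),$$
$$c_L^2b_L=c_L\varepsilon_{v_L}-\lambda\big(2\sqrt2\gamma R^L/3+1\big).$$
Give every other leaf the coefficient $c_v\varepsilon_v$ soft-thresholded at $\lambda$. Give all remaining nodes coefficient zero. Choose the indicator coefficients optimally, which clips the block residuals to $[-\lambda,\lambda]$. We check the optimality conditions at the nodes.

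Since $\gamma\le1/15$, $R\ge9/\gamma^2$ and $1-2\gamma^2\le c_\ell^2\le1$, we have
$$0\le b_{\ell-1}\le\lambda\gamma R^\ell,\qquad b_\ell\ge2\lambda R^\ell/\gamma\qquad(1\le\ell\le L).$$
Before clipping, the residual on the block of $v_{\ell-1}$ is $\gamma(b_{\ell-1}o_{v_{\ell-1}}+b_\ell f_{v_\ell})$. It exceeds $\lambda$ on the hyperplane of $v_\ell$, and is at most $(\gamma^2-\sqrt2)\lambda<-\lambda$ off it. By (2), the clipped residual is
$$\tfrac13\lambda R^\ell\big(2\sqrt2f_{v_\ell}-o_{v_{\ell-1}}\big).$$
The equations defining the $b_\ell$ now say exactly that $x_{v_\ell}^Tr=\lambda$. The clipped residual is orthogonal to the column of every node off the path.

Siblings of $v_L$ have coefficient zero. Any other block meets at most one node with a nonzero coefficient $b_v$, and that node is a leaf. The residual there is $\gamma b_vf_v$. Its entries are at most $\lambda/\sqrt2$ in modulus, so it is not clipped, and it is orthogonal to all other node columns.

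Thus $x_v^Tr=c_v\varepsilon_v-b_v$ at leaves off the path, and $x_v^Tr=0$ at the other nodes off the path. All optimality conditions hold. The root residual is $-c_0b_0$, and $c_0b_0\ge c_0^2b_0$. ∎

### Proof of Theorem 4

*The design.* Fix an integer $B$ with $P\{\mathrm{Bin}(B,1/22)\ge64\}\ge7/8$. Let $R$ be the least power of $3$ that is at least $9\sqrt B/\gamma^2$. Let $L$ be the largest integer with $8BD_L+2\le p$. We have $L\ge1$ if $c$ is small enough.

Take $B$ funnels on disjoint observations, with root observations $e^{(1)},\dots,e^{(B)}$. Using a new observation $e_*$, add the hub
$$x_*=\sqrt{1-\gamma^2}\,e_*+\gamma B^{-1/2}\sum_{i=1}^Be^{(i)} .$$
Complete the design with indicators of new observations, one of which is the relevant feature. Add zero rows if $n_0>p$. Then $\|G-I\|\le(\sqrt2+1)\gamma\le\delta$.

Each error equals $\pm p_0^{1/q}$ with probability $1/(2p_0)$ each, and is zero otherwise. Put $\lambda_0=\gamma p_0^{1/q}/(4R^L)$. By (3) and the maximality of $L$,
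$$L\log R\le\sqrt{2\log R\,\log p}=O(\Gamma),\qquad p\le10BR^{2L+2}p_0 .$$
Hence $\lambda_0\ge p^{1/q}e^{-C\Gamma}$ for an absolute constant $C$.

*Large penalties.* If $\lambda>\lambda_0\ge\theta_{\min}$, the relevant feature is dropped whenever its own error is zero. This has probability at least $3/4$.

*Small penalties.* Let $\lambda\le\lambda_0$ and remove the hub. The funnels separate, and the residual of each is an odd function of its errors. The score of the hub is therefore
$$\sqrt{1-\gamma^2}\,\varepsilon_*+Y_1+\dots+Y_B,$$
with independent symmetric terms.

A funnel has exactly one nonzero error, located at a leaf, with probability
$$(D_L/p_0)(1-1/p_0)^{p_0-1}\ge1/(8e)>1/22 .$$
In that case Lemma 4 gives $|Y_i|\ge\gamma B^{-1/2}\lambda(\gamma R/3-1)>2\lambda$. So with probability at least $7/8$, at least $64$ of the $|Y_i|$ exceed $\lambda$.

The Erdős–Littlewood–Offord inequality [19] states that a randomly signed sum of $l$ numbers of modulus above $\lambda$ falls in any given closed interval of length $2\lambda$ with probability at most $2^{-l}\binom{l}{\lfloor l/2\rfloor}\le l^{-1/2}$. Applying it conditionally on the $|Y_i|$, the hub is selected with probability at least $3/4$. In both ranges of $\lambda$, (1) completes the proof. ∎

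### Proof of Theorem 5

*Sufficiency.* Write $\varepsilon_i=g_i\sqrt{\tau_i}$, where the $g_i$ are standard normal, independent of the $\tau_i$, and $P(\tau_i>x)=O(x^{-\nu/2})$. For a unit vector $w$, the sum $w^T\varepsilon$ has the law of $g_1(\sum_iw_i^2\tau_i)^{1/2}$. Weak $L^{\nu/2}$ is normable because $\nu>2$. Hence $P(|w^T\varepsilon|>x)=O(x^{-\nu})$ uniformly in $w$. This gives (5) with $q=\nu$, the only tail estimate used in Theorem 3.

*Necessity.* Limits are taken as $\lambda\to\infty$. Use the construction of Theorem 4, with $1/22$ replaced by the constant $c_\nu$ found below. Now let $L$ be the least positive integer with
$$D_L\ge J:=\lceil(\lambda R^L/\gamma)^\nu\rceil .$$
By (3), $L=O(\sqrt{\log\lambda})$, so $R^L=\lambda^{o(1)}$ and $p_0\le\lambda^\nu e^{O(\sqrt{\log\lambda})}$. Thus $Bp_0+2\le p$ if $C$ is large.

In each funnel, keep $J$ leaf observations unchanged. Replace every other coordinate vector by the normalized indicator of a large group of new observations. This preserves $G$. By the central limit theorem, the groups can be taken so large that, with probability at least $1/2$, all the grouped errors are $O(\sqrt{\log\lambda})$.

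Independently, consider the $J$ unchanged errors. Student tails satisfy $P(|\varepsilon_i|>x)\sim\mathrm{const}\cdot x^{-\nu}$, which gives three facts.

- With probability bounded below in terms of $\nu$ alone, one error has modulus between $4\lambda R^L/\gamma$ and $8\lambda R^L/\gamma$, and all others have modulus at most $\lambda R^L/(2\gamma)$.
- By Markov's inequality, with probability $1-o(1)$ at most $\lambda^{o(1)}$ of them exceed $\lambda/4$ in modulus.
- The expected number of sibling pairs that both exceed $\lambda$ in modulus is $O(JR^{2L}\lambda^{-2\nu})=o(1)$.

So the favorable events hold together with probability at least some $c_\nu>0$ that does not depend on $B$. On this event, Lemma 4 applies once the grouped errors are set to zero.

Let $b$ and $b'$ be the funnel's solutions with and without the grouped errors. In the original coordinates each column has $\ell_1$ norm at most $3R^L$. The two vectors $X^T\varepsilon$ therefore differ by at most $\lambda^{o(1)}$ in each entry. For either solution, the optimality conditions give
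$$(1-\delta)\|b\|^2+\tfrac\lambda2\|b\|_1\le\big\|(|X^T\varepsilon|-\tfrac\lambda2)_+\big\|\,\|b\|\le\lambda^{1+o(1)}\|b\| .$$
Hence both solutions have $\ell_1$ norm at most $\lambda^{1+o(1)}$. Subtracting the two optimality conditions gives
$$(1-\delta)\|b-b'\|^2\le\lambda^{o(1)}\|b-b'\|_1\le\lambda^{1+o(1)}.$$

The root residual thus changes by $o(\lambda)$, and $|Y_i|>\lambda$ still holds. The Littlewood–Offord argument above shows that the hub is selected with probability at least $3/4$. The relevant feature is orthogonal to the rest of the design, so its coefficient plays no role. Apply (1). ∎
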